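# A SECOND-MOMENT PROOF OF MINIMAX OPTIMALITY FOR CYCLIC OBLIQUE FORESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cyclic oblique forests attain the minimax rate $n^{-s/(2s+d)}$ for multiclass excess risk at every Hölder smoothness order $s>0$. The existing proof controls the leaf estimators through matrix concentration, the Carbery–Wright inequality, and binomial estimates for the leaf counts. We prove the same theorem, for the same algorithm and all of its parameters, without these tools. A three-line deterministic inequality bounds the error of the projected ridge coefficients by the errors of two sample means, however ill-conditioned the leaf may be. The estimation bound then follows from the variance of an average. The proof is self-contained and includes the matching lower bound and the margin-dependent rate. A separate argument in the appendix removes all assumptions on the design distribution from the upper bound.

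## 1 INTRODUCTION

Purely randomized forests draw their partitions independently of the data, so their analysis reduces to two questions: how small the leaves are, and how well the model in each leaf is estimated. Anonymous (2026) introduced the *Cyclic Oblique Forest*, which cycles through oblique splitting directions and fits ridge polynomials in the leaves. Their main result (Theorems 3.7 and 3.9 there) is that this classifier is minimax optimal over Hölder classes, with no logarithmic loss.

The difficulty lies in the second question. For example, fit a line to two uniform points of an interval that carry different labels and lie at distance $\delta$. As the ridge parameter $\lambda$ tends to zero, the slope tends to $\pm1/\delta$, which has infinite second moment. A bound in expectation that holds for all $\lambda>0$ must cope with such leaves.

The usual remedy is to invert the empirical Gram matrix on an event where it is well conditioned and to treat the complement separately. Newey (1997) controls this event through the second moment of the Gram matrix, and Cohen et al. (2013) through the matrix Chernoff inequality. Anonymous (2026) follow the latter route, in the only proof of their theorem known to us. They bound the leaf bases using Carbery & Wright (2001), condition on each leaf count, apply matrix Chernoff, and remove the conditioning with inverse and exponential binomial moments.

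Exchangeability offers a way around matrix concentration. It gives sharp bounds for shrunk or truncated least squares without a penalty (Forster & Warmuth, 2002; Mourtada et al., 2021; Yang et al., 2023). Mourtada & Rosasco (2022) apply it to well-specified ridge regression. Their bias term has order $\lambda$, whereas the forest theorem needs $\lambda^2$, and their bound deteriorates as $\lambda n\to0$. Table 1 summarizes these approaches.

Table 1: **Ways of controlling a least squares fit under random design.**

| Reference | Estimator | Main tools | Guarantee |
|---|---|---|---|
| Newey (1997) | Least squares | Gram variance, good event | In probability |
| Cohen et al. (2013) | Truncated least squares | Matrix Chernoff, good event | In expectation, large samples |
| Mourtada et al. (2021) | Truncated least squares | Leave-one-out | In expectation, no penalty |
| Mourtada & Rosasco (2022) | Ridge | Exchangeability, operator convexity | In expectation, bias $\lambda$ |
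| Anonymous (2026) | Projected ridge | Carbery–Wright, matrix Chernoff, good event, binomial moments | In expectation, bias $\lambda^2$ |
| **This work** | **Projected ridge** | **Maximal simplex, triangle inequality, variance of a mean** | **In expectation, bias $\lambda^2$** |

Our proof makes fuller use of a step already in the algorithm, which divides the ridge solution $W$ by $\max\{1,\|W\|\}$. The original analysis uses only that this projection is bounded and nonexpansive. But the normal equations directly bound the error of $W$ *relative to its own size*, and the division turns this into an absolute bound. Our contributions are the following.

- **Leaf estimation without a good event.** One deterministic inequality covers every leaf, including empty ones. We invert no matrix, estimate no eigenvalue or tail probability, and never condition on a leaf count. Two short lemmas replace Lemmas A.1–A.6 of Anonymous (2026) and the two external theorems behind them.
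- **The full minimax theorem.** We recover the upper bound for every depth, split fraction, admissible direction set, ridge parameter, and forest size. We also prove the lower bound and the margin bound.
- **Arbitrary designs.** Appendix A.3, which the main proof does not use, extends the upper bound to every feature distribution.

The individual devices are classical. Measuring error relative to the computed solution is standard in numerical linear algebra (Higham, 2002, Chapter 7; see also Ipsen, 2025, Lemma A.1). Our rescaling step is the argument of Massera & Schäffer (1958) for normalized vectors, and the Gram variance is computed as in Newey (1997). Maximal simplices appear in Macbeath (1951), and affine normalization is a familiar route to polynomial inequalities (Dekel & Leviatan, 2004; Ditzian & Prymak, 2014). What we add is their combination in the proof of Lemma 3.3. The diameter, Taylor, plug-in, and voting steps and the lower-bound family follow Anonymous (2026), and are proved here for completeness.

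### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, so that $\|UV\|\le\|U\|\|V\|$. The identity matrix is $\mathrm{Id}$, and $\mathbf e_1,\mathbf e_2,\dots$ are the standard basis vectors. We put $p_A=\mathbb P(\mathbf X\in A)$, $\mathbb E_A=\mathbb E[\,\cdot\mid\mathbf X\in A]$, and $\|f\|_{L_2}^2=\mathbb E_{\mathbf X}\|f(\mathbf X)\|^2$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

## 2 CYCLIC OBLIQUE FOREST

We recall the method of Anonymous (2026). The data are $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $[0,1]^d$ and $Y\in\{1,\dots,\tau\}$ with $\tau\ge2$. The vector of class probabilities is $\boldsymbol\eta(\mathbf x)=\mathbb E[\mathbf e_Y\mid\mathbf X=\mathbf x]$. The risk $R(g)=\mathbb P(g(\mathbf X)\ne Y)$ is minimized by $g^*(\mathbf x)\in\arg\max_c\eta_c(\mathbf x)$.

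Fix unit vectors $\mathbf b_1,\dots,\mathbf b_q$, a fraction $\alpha\in(0,1/2]$, and a depth $p\ge0$. A tree is determined by $\Theta=(I,T)$, drawn uniformly and independently of the data. Here $I\subseteq\{1,\dots,n\}$ has a prescribed size $N\ge c_0n$, with $c_0>0$ fixed, and $T$ is an ordering of the directions. Starting from $[0,1]^d$, successive levels use the directions cyclically in the order $T$. If the current direction is $\mathbf b$ and $\mathbf b^\top\mathbf x$ has infimum $u$ and supremum $v$ on a cell, that cell is cut at $\mathbf b^\top\mathbf x=u+\alpha(v-u)$. Each cut passes through the interior of its cell. The final partition $\Pi$ therefore consists of $2^p$ convex leaves with nonempty interior.

Let $\mathcal P_\kappa$ be the space of polynomials of degree at most $\kappa$, and let $D=\binom{d+\kappa}{\kappa}$ be its dimension. For each leaf $A$, let $\boldsymbol\phi_A$ be a basis of $\mathcal P_\kappa$, written as a column, with first entry $1$ and $\mathbb E_A[\boldsymbol\phi_A\boldsymbol\phi_A^\top]=\mathrm{Id}$. The $L_2$ projection of $\boldsymbol\eta$ onto the piecewise polynomials is

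$$\boldsymbol\eta_\Pi=\Omega_A^\top\boldsymbol\phi_A\ \text{ on }A,\qquad \Omega_A=\mathbb E_A[\boldsymbol\phi_A(\mathbf X)\mathbf e_Y^\top].$$

Bessel's inequality gives $\|\Omega_A\|^2\le\mathbb E_A\|\boldsymbol\eta\|^2\le1$.

Let $I_A=\{i\in I:\mathbf X_i\in A\}$, $J=\mathrm{diag}(0,1,\dots,1)$, and $\lambda>0$. If $I_A$ is nonempty, $W_A\in\mathbb R^{D\times\tau}$ minimizes

$$\frac1{|I_A|}\sum_{i\in I_A}\|\mathbf e_{Y_i}-W^\top\boldsymbol\phi_A(\mathbf X_i)\|^2+\lambda\|JW\|^2 .$$

It therefore solves the normal equations

$$\sum_{i\in I_A}\big(\boldsymbol\phi_A(\mathbf X_i)\boldsymbol\phi_A(\mathbf X_i)^\top+\lambda J\big)\,W_A=\sum_{i\in I_A}\boldsymbol\phi_A(\mathbf X_i)\mathbf e_{Y_i}^\top. \tag{1}$$

The fitted coefficients are $\widehat\Omega_A=W_A/\max\{1,\|W_A\|\}$. If $I_A$ is empty, the first row of $\widehat\Omega_A$ holds the class frequencies in $I$ and the other rows vanish. In both cases $\|\widehat\Omega_A\|\le1$.

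The tree has score $\widehat{\boldsymbol\eta}=\widehat\Omega_A^\top\boldsymbol\phi_A$ on $A$ and predicts a class $\widehat g(\mathbf x,\Theta)$ of largest score. The forest $\widehat g_M$ is the plurality vote of $M\ge1$ trees built from independent copies of $\Theta$. Ties are broken by any fixed rule.

## 3 THEORETICAL ANALYSIS

We state the diameter and estimation bounds first, and then the risk bounds that follow from them. Proofs are in the appendix.

### 3.1 Bounds on Leaf Diameters

The splitting directions must span $\mathbb R^d$, in the following quantitative sense.

**Assumption 3.1.** *For some $\Lambda<\infty$, every $\mathbf v\in\mathbb R^d$ satisfies $\|\mathbf v\|^2\le\Lambda\sum_{j=1}^q(\mathbf b_j^\top\mathbf v)^2$.*

**Lemma 3.2.** *Under Assumption 3.1, every leaf satisfies $\operatorname{diam}(A)^2\le\Lambda qd\,(1-\alpha)^{2\lfloor p/q\rfloor}$.*

### 3.2 Minimax Rates for Multiclass Classification

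The next bound is Lemma 3.5 of Anonymous (2026). It carries most of the work in their paper, and it is where our proof departs from theirs.

**Lemma 3.3.** *There is a constant $K=K(\kappa,d)$ such that, for every $\Theta$ and every $\lambda>0$,*

$$\mathbb E\big[\|\widehat{\boldsymbol\eta}-\boldsymbol\eta_\Pi\|_{L_2}^2\,\big|\,\Theta\big]\le40K^2\Big(\frac{2^p}{N}+\lambda^2\Big).$$

The idea is to divide (1) by the *expected* leaf count $Np_A$. This gives a system $GW_A=B$ in which $G$ and $B$ are averages of $N$ independent terms, with means $\mathrm{Id}+\lambda J$ and $\Omega_A$. For every sample, we show that

$$\|\widehat\Omega_A-\Omega_A\|\le2\big(\|G-\mathrm{Id}\|+\|B-\Omega_A\|\big). \tag{2}$$

Both variances are $\mathcal O(1/(Np_A))$, and the leaf has weight $p_A$. Each leaf thus contributes $\mathcal O(1/N+p_A\lambda^2)$.

**Definition 3.4.** Let $\beta\in(0,1]$, $s=\kappa+\beta$, and $L>0$. The class $\mathcal C^{\kappa,\beta}$ consists of the $\kappa$ times continuously differentiable functions $f$ on $[0,1]^d$ with $|\partial^{\boldsymbol\nu}f|\le L$ for $|\boldsymbol\nu|\le\kappa$ and $|\partial^{\boldsymbol\nu}f(\mathbf x)-\partial^{\boldsymbol\nu}f(\mathbf y)|\le L\|\mathbf x-\mathbf y\|^\beta$ for $|\boldsymbol\nu|=\kappa$.

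To state the rates, put

$$\Delta=(1-\alpha)^{2s\lfloor p/q\rfloor}+\frac{2^p}{n}+\lambda^2,\qquad \rho=\frac{-2s\log(1-\alpha)}{q\log2-2s\log(1-\alpha)}.$$

**Theorem 3.5** (Anonymous, 2026, Theorem 3.7). *Let Assumption 3.1 hold, and let every $\eta_c$ belong to $\mathcal C^{\kappa,\beta}$. Then*

$$\mathbb E[R(\widehat g_M)-R(g^*)]\le C\Delta^{1/2},$$

*with $C=C(\kappa,\beta,d,\tau,L,q,\Lambda,c_0)$. For $p=\big\lfloor\frac{q\log n}{q\log2-2s\log(1-\alpha)}\big\rfloor$ and $\lambda\asymp\sqrt{2^p/n}$, this bound is $\mathcal O(n^{-\rho/2})$.*

When $\alpha=1/2$ and $q=d$, the exponent is $\rho/2=s/(2s+d)$. No classifier can improve on it.

**Theorem 3.6** (Anonymous, 2026, Theorem 3.9). *Let $L>1/\tau$. There is $c_1=c_1(\kappa,\beta,d,\tau,L)>0$ such that, for every $n\ge1$ and every possibly randomized classifier $\widetilde g_n$,*

$$\sup_{\boldsymbol\eta:\ \eta_1,\dots,\eta_\tau\in\mathcal C^{\kappa,\beta}}\mathbb E[R(\widetilde g_n)-R(g^*)]\ge c_1n^{-s/(2s+d)}.$$

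### 3.3 Faster Rates under a Margin Condition

The upper bound improves when near ties between the two largest class probabilities $\eta_{(1)}\ge\eta_{(2)}$ are rare.

**Theorem 3.7** (Anonymous, 2026, Theorem 3.11). *In the setting of Theorem 3.5, let $\gamma\ge0$ and suppose that $\mathbb P\{\eta_{(1)}(\mathbf X)-\eta_{(2)}(\mathbf X)\le t\}\le C_{\rm margin}t^\gamma$ for all $t>0$. Then*

$$\mathbb E[R(\widehat g_M)-R(g^*)]\le C'\Delta^{\frac{1+\gamma}{2+\gamma}},$$

*where $C'$ depends only on $C_{\rm margin}$ and the parameters of $C$. With the same tuning, this bound is $\mathcal O(n^{-\rho(1+\gamma)/(2+\gamma)})$.*

## 4 DISCUSSION

The proof shows why no logarithm appears. The risk is controlled by a sum of variances, one term per leaf, and nothing needs to hold simultaneously across leaves. The shape of a leaf enters the estimation bound only through $K$, which is uniform over convex sets by affine invariance. We have not optimized this constant. We also do not address whether the margin-dependent rate can be improved, a question raised by Anonymous (2026).

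# A APPENDIX

## A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $G\in\mathbb R^{D\times D}$ and $W,B,\Omega\in\mathbb R^{D\times\tau}$ satisfy $GW=B$ and $\|\Omega\|\le1$. Then*

$$\Big\|\frac{W}{\max\{1,\|W\|\}}-\Omega\Big\|\le2\big(\|G-\mathrm{Id}\|+\|B-\Omega\|\big).$$

**Lemma A.2.** *There is a constant $K=K(\kappa,d)\ge D$ such that $\|\boldsymbol\phi_A(\mathbf x)\|^2\le K$ for every leaf $A$ and every $\mathbf x\in A$.*

## A.2 Proofs of the Main Results

*Proof of Lemma 3.2.* The cube has width at most $\sqrt d$ in each direction $\mathbf b_j$. A cut in that direction multiplies the width by at most $1-\alpha$, and no cut increases it. Every leaf has undergone at least $\lfloor p/q\rfloor$ cuts in each direction. Hence $|\mathbf b_j^\top(\mathbf x-\mathbf y)|\le\sqrt d\,(1-\alpha)^{\lfloor p/q\rfloor}$ for $\mathbf x,\mathbf y\in A$. Apply Assumption 3.1 to $\mathbf x-\mathbf y$. □

*Proof of Lemma 3.3.* Fix $\Theta$. By orthonormality,

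$$\|\widehat{\boldsymbol\eta}-\boldsymbol\eta_\Pi\|_{L_2}^2=\sum_{A\in\Pi}p_A\|\widehat\Omega_A-\Omega_A\|^2.$$

This is at most $4$, so we may assume $\lambda\le1$.

Fix a leaf $A$. For a bounded matrix-valued function $V$, the average of $N$ i.i.d. terms

$$\overline V=\frac1N\sum_{i\in I}\frac{\mathbf 1\{\mathbf X_i\in A\}}{p_A}V(\mathbf X_i,Y_i)$$

satisfies

$$\mathbb E\overline V=\mathbb E_AV,\qquad\mathbb E\|\overline V-\mathbb E_AV\|^2\le\frac{\mathbb E_A\|V\|^2}{Np_A}.$$

Let $G$ be this average for $V=\boldsymbol\phi_A\boldsymbol\phi_A^\top+\lambda J$. Here $\mathbb E_AV=\mathrm{Id}+\lambda J$, and $\|V\|\le2K$ by Lemma A.2. Let $B$ be the average for $V=\boldsymbol\phi_A\mathbf e_Y^\top$. Here $\mathbb E_AV=\Omega_A$ and $\mathbb E_A\|V\|^2=D$. Therefore

$$\mathbb E\|G-\mathrm{Id}\|^2\le\frac{4K^2}{Np_A}+D\lambda^2,\qquad\mathbb E\|B-\Omega_A\|^2\le\frac{D}{Np_A}.$$

If the leaf is occupied, (1) reads $GW_A=B$, and Lemma A.1 gives (2). If it is empty, then $G=0$, and (2) holds because its left side is at most $2$. Squaring (2), taking expectations, and using $D\le K^2$, we obtain

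$$p_A\,\mathbb E\|\widehat\Omega_A-\Omega_A\|^2\le8\Big(\frac{4K^2+D}{N}+Dp_A\lambda^2\Big)\le40K^2\Big(\frac1N+p_A\lambda^2\Big).$$

Sum over the $2^p$ leaves. □

*Proof of Theorem 3.5.* On a leaf $A$, each $\eta_c$ differs from its degree-$\kappa$ Taylor polynomial at a point of $A$ by at most $Ld^{\kappa/2}\operatorname{diam}(A)^s$. The projection $\boldsymbol\eta_\Pi$ does at least as well in mean square. By Lemma 3.2,

$$\mathbb E_A\|\boldsymbol\eta-\boldsymbol\eta_\Pi\|^2\le a^2:=\tau L^2d^\kappa(\Lambda qd)^s(1-\alpha)^{2s\lfloor p/q\rfloor}. \tag{3}$$

Let $\ell_c(\mathbf x)=\eta_{(1)}(\mathbf x)-\eta_c(\mathbf x)\ge0$, so that $R(g)-R(g^*)=\mathbb E_{\mathbf X}\,\ell_{g(\mathbf X)}(\mathbf X)$. If $c$ indexes a largest coordinate of a vector $\mathbf v$ and $c^*=g^*(\mathbf x)$, then

$$\ell_c(\mathbf x)\le(\eta_{c^*}(\mathbf x)-v_{c^*})+(v_c-\eta_c(\mathbf x))\le2\|\mathbf v-\boldsymbol\eta(\mathbf x)\|. \tag{4}$$

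Write $\ell=\ell_{\widehat g(\mathbf X,\Theta)}(\mathbf X)$ for the excess loss of one tree at an independent test point. By (4), Pythagoras' theorem, (3), and Lemma 3.3,

$$\mathbb E\ell^2\le4\,\mathbb E\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|_{L_2}^2\le4a^2+160K^2\Big(\frac{2^p}{N}+\lambda^2\Big)\le C_0\Delta, \tag{5}$$

where $C_0$ depends only on the parameters listed in the theorem.

The class chosen by the forest receives at least $M/\tau$ votes, and all excess losses are nonnegative. Hence $\ell_{\widehat g_M(\mathbf x)}(\mathbf x)\le\frac\tau M\sum_{m=1}^M\ell_{\widehat g(\mathbf x,\Theta_m)}(\mathbf x)$, which gives

$$\mathbb E[R(\widehat g_M)-R(g^*)]\le\tau\,\mathbb E\ell. \tag{6}$$

By (5), this is at most $\tau\sqrt{C_0\Delta}$.

For the rate, put $z=\log n/(q\log2-2s\log(1-\alpha))$, so that $2^{qz}/n=(1-\alpha)^{2sz}=n^{-\rho}$. The depth $p=\lfloor qz\rfloor$ satisfies $p\le qz$ and $\lfloor p/q\rfloor=\lfloor z\rfloor\ge z-1$. Thus $\Delta\le(4^s+1)n^{-\rho}+\lambda^2\lesssim n^{-\rho}$. □

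*Proof of Theorem 3.6.* We use the hypercube method of Assouad (1983), with the testing step also reduced to a variance. Fix a smooth, nonzero $\psi\ge0$ with compact support in $(0,1)^d$. Let $C_\psi$ bound its partial derivatives of orders $0,\dots,\kappa+1$. Choose $\varepsilon>0$ with

$$2\sqrt d\,\varepsilon C_\psi\le\min\{L-1/\tau,\,1/\tau\},\qquad2\tau\varepsilon^2\int\psi^2\le\frac15.$$

Let $h=1/\lceil n^{1/(2s+d)}\rceil$. Put $\chi(1)=1$, $\chi(2)=-1$, and $\chi(c)=0$ for $c>2$. For $\mathbf j\in\{0,\dots,h^{-1}-1\}^d$ and $\sigma_{\mathbf j}\in\{-1,0,1\}$, define

$$u_{\mathbf j}(\mathbf x)=\varepsilon h^s\psi(\mathbf x/h-\mathbf j),\qquad f=\sum_{\mathbf j}\sigma_{\mathbf j}u_{\mathbf j},\qquad\eta_c=\frac1\tau+\chi(c)f.$$

The $u_{\mathbf j}$ have disjoint supports, so the derivatives of $f$ of order $k\le\kappa+1$ are bounded by $\varepsilon C_\psi h^{s-k}$. Between $\mathbf x$ and $\mathbf y$, a derivative of order $\kappa$ therefore changes by at most

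$$\varepsilon C_\psi h^\beta\min\{2,\sqrt d\,\|\mathbf x-\mathbf y\|/h\}\le2\sqrt d\,\varepsilon C_\psi\|\mathbf x-\mathbf y\|^\beta.$$

By the choice of $\varepsilon$, $\boldsymbol\eta$ is a probability vector with entries in $\mathcal C^{\kappa,\beta}$. When all signs are $\pm1$,

$$R(g)-R(g^*)=\sum_{\mathbf j}\int u_{\mathbf j}(\mathbf x)\big(1-\sigma_{\mathbf j}\chi(g(\mathbf x))\big)\,d\mathbf x. \tag{7}$$

Fix $\mathbf j$ and all the other signs. Let $\mathbb E_+,\mathbb E_-,\mathbb E_0$ denote expectation over the sample and the classifier's randomization when $\sigma_{\mathbf j}=1,-1,0$. The likelihood ratios of the first two laws to the third are $\xi_\pm=\prod_{i=1}^n(1\pm\tau u_{\mathbf j}(\mathbf X_i)\chi(Y_i))$. When $\sigma_{\mathbf j}=0$, labels are uniform on the support of $u_{\mathbf j}$. Since $\int u_{\mathbf j}^2=\varepsilon^2h^{2s+d}\int\psi^2$ and $nh^{2s+d}\le1$,

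$$\mathbb E_0(\xi_\pm-1)^2=\Big(1+2\tau\int u_{\mathbf j}^2\Big)^n-1\le e^{1/5}-1<\frac14.$$

For $v=\chi(\widetilde g_n(\mathbf x))\in[-1,1]$, Cauchy–Schwarz gives $|\mathbb E_\pm v-\mathbb E_0v|\le1/2$. Hence $\frac12(\mathbb E_+v-\mathbb E_-v)\le1/2$.

Now draw all signs independently and uniformly from $\{-1,1\}$. We have shown that $\mathbb E[\sigma_{\mathbf j}\chi(\widetilde g_n(\mathbf x))]\le1/2$ for all $\mathbf j$ and $\mathbf x$. By (7), the average excess risk is at least

$$\frac12\sum_{\mathbf j}\int u_{\mathbf j}=\frac{\varepsilon h^s}{2}\int\psi.$$

The supremum is at least this average, and $h\ge\frac12n^{-1/(2s+d)}$. □

*Proof of Theorem 3.7.* We use the truncation argument of Audibert & Tsybakov (2007, Lemma 5.2). Whenever $\ell>0$, we have $\eta_{(1)}(\mathbf X)-\eta_{(2)}(\mathbf X)\le\ell$. So for every $t>0$, (5) gives

$$\mathbb E\ell\le t\,\mathbb P(0<\ell\le t)+\frac{\mathbb E\ell^2}{t}\le C_{\rm margin}t^{1+\gamma}+\frac{C_0\Delta}{t}.$$

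Take $t=\Delta^{1/(2+\gamma)}$ and apply (6). The rate follows from $\Delta\lesssim n^{-\rho}$. □

## A.3 Extension to Arbitrary Designs

This subsection is not needed for the results above. If $\mathbf X$ has a density between $\underline f>0$ and $\overline f<\infty$, Lemma A.2 holds with $K\overline f/\underline f$ in place of $K$, and the proof of Theorem 3.5 is otherwise unchanged. This recovers Remark 3.8 of Anonymous (2026).

In fact, no condition on the design is necessary. Let $\mathbf X$ have any law on $[0,1]^d$. For each leaf with $p_A>0$, let $\boldsymbol\phi_A$ be an orthonormal basis of $\mathcal P_\kappa$ viewed in $L_2(\mathbb P(\cdot\mid\mathbf X\in A))$, with first entry $1$. It has at most $D$ entries. As in their remark, the algorithm is assumed to have access to these bases.

**Theorem A.3.** *Let Assumption 3.1 hold, and let every $\eta_c$ belong to $\mathcal C^{\kappa,\beta}$. For every design distribution, with $a$ as in (3),*

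$$\mathbb E[R(\widehat g_M)-R(g^*)]\le2\tau\Big(a+\lambda+4\sqrt{\frac{D\,2^p}{N+1}}\Big).$$

The proof again rescales the scores, now by a factor that depends on the test point. The factor is that of Vovk (2001) and Azoury & Warmuth (2001), and the leave-one-out argument follows Forster & Warmuth (2002). The last step of the proof handles the ridge bias.

*Proof.* Excess risk is at most $1$, so assume $\lambda\le1$. Fix $\Theta$, add the test pair to the $N$ subsampled pairs, and condition on which leaf contains each of these $N+1$ points. For each point $i$ we construct, symmetrically in the points, a nonnegative multiple $\mathbf s_i$ of the score at $\mathbf X_i$ of the tree trained on the other $N$. We claim that a leaf $A$ containing $k$ points satisfies

$$\Big(\mathbb E\sum_{i:\,\mathbf X_i\in A}\|\mathbf s_i-\boldsymbol\eta(\mathbf X_i)\|^2\Big)^{1/2}\le\sqrt k\,(a+\lambda)+4\sqrt D. \tag{8}$$

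By the triangle inequality, the squares of the right sides sum over the leaves to at most $(\sqrt{N+1}\,(a+\lambda)+4\sqrt{D2^p})^2$. After the conditioning is removed, exchangeability shows that the test point accounts for a fraction $1/(N+1)$ of the total expected squared error. The predicted class indexes a largest coordinate of $\mathbf s_i$, so (4) and (6) give the theorem.

It remains to prove (8). If $k=1$, take $\mathbf s_i=0$. If $k\ge2$, the pairs in $A$ are i.i.d. from the conditional law. Let $\Phi,Z,F$ have rows $\boldsymbol\phi_i^\top=\boldsymbol\phi_A(\mathbf X_i)^\top$, $\mathbf e_{Y_i}^\top$, and $\boldsymbol\eta(\mathbf X_i)^\top$. Set

$$\mu=\lambda(k-1),\qquad Q=\Phi^\top\Phi+\mu J,\qquad H=\Phi Q^{-1}\Phi^\top.$$

The matrix $Q$ is positive definite because the first column of $\Phi$ is the all-ones vector $\mathbf 1$. Both $\Phi Q^{-1/2}$ and $\sqrt\mu\,JQ^{-1/2}$ are contractions. Hence $0\preceq H\preceq\mathrm{Id}$, $\|H\|^2\le D$, and $\|\Phi Q^{-1}J\|_{\rm op}\le\mu^{-1/2}$.

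By (1), the fit without point $i$ solves $(Q-\boldsymbol\phi_i\boldsymbol\phi_i^\top)W_{-i}=\sum_{j\ne i}\boldsymbol\phi_j\mathbf e_{Y_j}^\top$. Multiplying by $\boldsymbol\phi_i^\top Q^{-1}$ gives

$$\mathbf s_i^\top:=(1-H_{ii})\,\boldsymbol\phi_i^\top W_{-i}=\sum_{j\ne i}H_{ij}\mathbf e_{Y_j}^\top.$$

The matrix $S$ with these rows therefore satisfies

$$S-F=H(Z-F)-\mathrm{diag}(H)Z-(\mathrm{Id}-H)(F-\Phi\Omega_A)-\mu\Phi Q^{-1}J\Omega_A.$$

We bound the root mean square norm of each term. Given the features, the rows of $Z-F$ are independent and centered, with second moment at most $1$. The first term thus contributes at most $\sqrt D$. So does the second, since $\sum_iH_{ii}^2\le D$. The third contributes at most $\sqrt k\,a$ by (3), which holds for every design.

For the fourth, let $\bar{\mathbf z}=Z^\top\mathbf 1/k$ and $U=\Phi^\top(Z-\mathbf 1\bar{\mathbf z}^\top)-kJ\Omega_A$. The first row of $U$ vanishes, so

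$$U=JU=J(\Phi^\top Z-k\Omega_A)-(J\Phi^\top\mathbf 1)\bar{\mathbf z}^\top.$$

Each expression in parentheses is a sum of $k$ independent centered terms with second moment at most $D$. Since $\|\bar{\mathbf z}\|\le1$, we get $(\mathbb E\|U\|^2)^{1/2}\le2\sqrt{kD}$. Consequently,

$$\mu\Phi Q^{-1}J\Omega_A=\frac\mu k\big(H(Z-\mathbf 1\bar{\mathbf z}^\top)-\Phi Q^{-1}JU\big)$$

has root mean square norm at most $\lambda\sqrt k+2\sqrt{\lambda D}$. Adding the four bounds proves (8). □

## A.4 Proofs of the Auxiliary Lemmas

*Proof of Lemma A.1.* Put $t=\max\{1,\|W\|\}$ and $\epsilon=\|G-\mathrm{Id}\|+\|B-\Omega\|$. The identity $W-\Omega=(\mathrm{Id}-G)W+(B-\Omega)$ gives $\|W-\Omega\|\le t\epsilon$. Since $\|\Omega\|\le1$, we also have $t-1\le\|W-\Omega\|$. Therefore $\|W-t\Omega\|\le\|W-\Omega\|+(t-1)\le2t\epsilon$. Divide by $t$. □

*Proof of Lemma A.2.* Replace $A$ by its closure, and choose a simplex $\Sigma\subseteq A$ of maximal volume. Invertible affine maps preserve $\mathcal P_\kappa$ and carry uniform laws to uniform laws, so we may assume $\Sigma=\mathrm{conv}(\mathbf 0,\mathbf e_1,\dots,\mathbf e_d)$. Replacing the vertex $\mathbf e_j$ by a point $\mathbf x\in A$ multiplies the volume by $|x_j|$. Maximality thus gives $A\subseteq[-1,1]^d$.

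All norms on the finite-dimensional space $\mathcal P_\kappa$ are equivalent. Hence there is $K_0=K_0(\kappa,d)$ such that every $r\in\mathcal P_\kappa$ satisfies

$$\sup_Ar^2\le\sup_{[-1,1]^d}r^2\le K_0\int_\Sigma r^2\le2^dK_0\,\mathbb E_Ar^2.$$

Put $K=2^dK_0$. For $\mathbf x\in A$, the choice $r=\boldsymbol\phi_A(\mathbf x)^\top\boldsymbol\phi_A$ gives $\|\boldsymbol\phi_A(\mathbf x)\|^4\le K\|\boldsymbol\phi_A(\mathbf x)\|^2$, which is the claimed bound. Finally, $K\ge\mathbb E_A\|\boldsymbol\phi_A\|^2=D$. □
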